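# How Sharp Are Fernique–Talagrand Generalization Bounds for Stochastic Optimizers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hodgkinson, Şimşekli, Khanna and Mahoney bound the generalization gap along an optimizer trajectory by its Fernique–Talagrand functional, and describe the bound as sharp when the trajectory is independent of the data. We determine how far this bound can be improved. For $m$ iterates in $\mathbb R^D$, the largest possible improvement is a factor of order $\min\{D^{1/4},\sqrt{\log m}\}$, and perturbed gradient descent attains it. The reason is that a loss must be fixed before the trajectory is drawn. We introduce a chaining functional that accounts for this. It bounds the worst-case gap from below for *every* random trajectory, and from above for every rotation-invariant one. For random walks with arbitrary increments, only an additive term of order $\sqrt{(\log D)/n}$ can be saved, and this is also sharp.

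## 1 Introduction

Many recent generalization bounds control the *accumulated generalization gap*
$$\max_{1\le k\le m}|\mathcal E_n(W_k)|,\qquad \mathcal E_n=\mathcal R_n-\mathcal R,$$
through the geometry of the optimizer trajectory $W=(W_1,\dots,W_m)$. Here $\mathcal R_n$ and $\mathcal R$ are the empirical and population risks. For bounded Lipschitz losses, Hodgkinson et al. (2022) bound this quantity by $\gamma(W)/\sqrt n$ plus a mutual information term, where $\gamma$ is a normalized Fernique–Talagrand (FT) functional. They then relate $\gamma(W)$ to the lower tail exponent $\alpha$ of the transition kernel, which leads to the rate $\sqrt{\alpha/n}$.

The majorizing measure theorem suggests that nothing is lost in the first step when the information term vanishes. However, that theorem concerns a fixed index set. A loss that is hard for one realization of $W$ may be easy for the others. The relevant question is therefore how large a gap a *single* loss can force along a *random* trajectory.

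### 1.1 Contributions

Our answer is summarized below and made precise in Section 3.

**Theorem (Informal).** *For every random trajectory in $\mathbb R^D$ that is independent of the data, some bounded Lipschitz loss has accumulated gap within a factor $\mathcal O(D^{1/4})$ of the FT bound. For a suitable run of perturbed gradient descent, every such loss has gap smaller than the FT bound by a factor $\Omega(D^{1/4})$.*

The argument has two parts. In part **(I)**, we define a functional $\Phi_D$ and construct one random loss that forces a gap of order $\Phi_D(T)/\sqrt n$ on any given finite set $T$ (Theorem 1). We prove a matching upper bound for rotation-invariant trajectories, which extends to data-dependent ones (Theorem 2). In part **(II)**, we evaluate $\Phi_D$ for the two local models of Hodgkinson et al. (2022).

1. *Random walks.* For any increment law, the FT bound is correct up to constant factors and an additive $\sqrt{\log(2D)/n}$. This term is necessary (Corollary 2).
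2. *Perturbed gradient descent.* Here $\alpha=D$. At unit total stationary variance, the rate $\sqrt{\alpha/n}$ is attained when $\alpha\le\log m$. When $\alpha\ge\log m$, the worst-case gap has order $(1+\alpha^{-1/2}\log m)/\sqrt n$, which *decreases* in $\alpha$ (Corollary 3).

### 1.2 Related Work

**Trajectory bounds.** Şimşekli et al. (2020) bounded the accumulated gap by a fractal dimension. Later work uses loss-dependent pseudometrics (Dupuis et al., 2023), PAC-Bayes theory for random sets (Dupuis et al., 2024), lifetime sums and magnitude (Andreeva et al., 2024), and stability (Tuci et al., 2025). Leroux et al. (2026) give a survey. These are upper bounds, and we know of no earlier multiscale lower bound for an arbitrary trajectory law.

**Majorizing measures.** Talagrand (1987) proved that the FT functional characterizes Gaussian suprema. Other proofs use ultrametric subsets (Mendel and Naor, 2013), rate-distortion integrals (Liu, 2025) or Bayesian estimation (Zadik, 2026). In all of them, the process and its index set are given. We must instead build a process with Lipschitz sample paths without knowing the index set. Our Lemma 2 adapts Lemma 3.1 of Mendel and Naor (2013), which they credit to arguments of Bednorz and Ball.

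**Other tools.** Randomly placed balls are standard in metric partitioning and hashing (Charikar et al., 1998; Andoni and Indyk, 2006). Our weighted second moment calculation is in the spirit of the planting argument of Mossel et al. (2022). The upper bound combines integration along arcs (Pisier, 1986) with chaining by moments (see Latała and Tkocz, 2015). Bubeck and Sellke (2021) use concentration of Lipschitz functions in data space, whereas we use it in parameter space.

## 2 Preliminaries

### 2.1 Background

A *problem* consists of a data distribution and a measurable loss $\ell(w,x)\in[0,1]$ that is $1$-Lipschitz in $w\in\mathbb R^D$. A general bound $B$ and Lipschitz constant $L$ reduce to this case by rescaling $\ell$ by $1/B$ and $w$ by $L/B$. For an iid sample $X=(X_1,\dots,X_n)$, let
$$\mathcal R_n(w)=\frac1n\sum_{j=1}^n\ell(w,X_j),\qquad \mathcal R=\mathbb E\mathcal R_n,\qquad F=\sqrt n\,\mathcal E_n .$$

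Throughout, trajectories and sets $T$ have at most $m$ points, where $m\ge2$ and $n\ge\log m$. The letters $c,K$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $|\cdot|$ for the Euclidean norm and $B_r(t)$ for the closed ball.

For $W$ drawn independently of $X$, define the *worst-case gap*
$$G_n(W)=\sup_{\text{problems}}\ \mathbb E\max_{w\in W}|\mathcal E_n(w)| .$$
The normalized FT functional, denoted $\gamma_2^1$ by Hodgkinson et al. (2022), is
$$\gamma(T)=\inf_\mu\max_{t\in T}\int_0^1\sqrt{\log\frac1{\mu(B_r(t))}}\,dr,$$
where $\mu$ ranges over probability measures on $T$. Generic chaining, as in their Theorem 1, gives
$$\sqrt n\,G_n(W)\le K\big(1+\mathbb E\gamma(W)\big).\tag{1}$$
We include the additive $1$ because $\gamma$ vanishes on singletons.

### 2.2 Data-dependence with an isotropic reference

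A law $\Pi$ on trajectories is *isotropic* if it is invariant under $(w_1,\dots,w_m)\mapsto(Uw_1,\dots,Uw_m)$ for every orthogonal $U$. For a possibly data-dependent $W$, put
$$J_1=\mathrm{KL}(\mathbb P_{X,W}\,\|\,\mathbb P_X\otimes\Pi),\qquad J_\infty=\log\sup_A\frac{\mathbb P_{X,W}(A)}{(\mathbb P_X\otimes\Pi)(A)} .$$
If the law of $W$ is itself isotropic, we may take it as $\Pi$. Then $J_1$ and $J_\infty$ are the mutual informations used by Hodgkinson et al. (2022).

### 2.3 A contracted Fernique–Talagrand functional

Let $r_\mu(t,u)=\min\{r\ge0:\mu(B_r(t))\ge e^{-u^2}\}$, which is non-increasing in $u$. By Fubini's theorem,
$$\gamma(T)=\inf_\mu\max_{t\in T}\int_0^\infty\min\{1,r_\mu(t,u)\}\,du .$$
We multiply the radius at level $u$ by $u/\sqrt D$. For $u\le\sqrt D$, this is the typical contraction under a random projection to dimension $u^2$. Define
$$I_\mu(t)=\int_0^\infty\min\Big\{1,\frac{u\,r_\mu(t,u)}{\sqrt D}\Big\}du,\qquad \Gamma_D(T)=\inf_\mu\max_{t\in T}I_\mu(t).$$
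Rotations preserve norms, so we also count the number $M(T)$ of distinct values of $\lfloor|t|\rfloor$ for $t\in T$. Our functional is
$$\Phi_D(T)=\Gamma_D(T)+\sqrt{1+\log M(T)} .$$

## 3 Main Results

The lower bound requires no assumption on the dynamics.

**Theorem 1.** *Every trajectory $W$ in $\mathbb R^D$ that is independent of the data satisfies*
$$\sqrt n\,G_n(W)\ge c\,\mathbb E\Phi_D(W).$$

**Theorem 2.** *Fix a problem, a possibly data-dependent trajectory $W$, and an isotropic law $\Pi$. With probability at least $1-\delta$,*
$$\max_{w\in W}|\mathcal E_n(w)|\le K\,\frac{\Phi_D(W)+\sqrt{J_\infty+\log(1/\delta)}}{\sqrt n}.$$
*Moreover, $\mathbb E\max_{w\in W}|\mathcal E_n(w)|\le K(\mathbb E\Phi_D(W)+\sqrt{J_1})/\sqrt n$.*

Together, these give a majorizing measure theorem for isotropic trajectories that are independent of the data:
$$\sqrt n\,G_n(W)\asymp\mathbb E\Phi_D(W).$$
Applying Theorem 1 and (1) to a deterministic set shows that $\Phi_D\le K(1+\gamma)$. So for isotropic $W$, Theorem 2 is never worse than the FT bound, up to constants, and it has the same information term.

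### 3.1 The largest possible improvement

**Corollary 1.** *Every $W$ that is independent of the data satisfies*
$$\sqrt n\,G_n(W)\ge c\Big(1+\mathbb E\min\Big\{\gamma(W),\frac{\gamma(W)^2}{\sqrt D}\Big\}\Big).$$
*Taking the supremum over all such trajectories with at most $m$ points in $\mathbb R^D$,*
$$\sup_W\frac{1+\mathbb E\gamma(W)}{\sqrt n\,G_n(W)}\asymp\min\{D^{1/4},\sqrt{\log m}\}.$$

### 3.2 Random walks

Hodgkinson et al. (2022) approximate the optimizer near a minimum by a random walk. In that model, much less can be gained.

**Corollary 2.** *Let $W_{k+1}=W_k+Z_k$ be independent of the data, with iid increments of any law and any independent starting point. Then*
$$\mathbb E\gamma(W)\le K\big(\sqrt n\,G_n(W)+\sqrt{\log 2D}\big).$$
*For each $D\ge2$, there is such a walk with $m=D$, $\sqrt n\,G_n(W)\asymp1$ and $1+\mathbb E\gamma(W)\asymp\sqrt{\log 2D}$.*

### 3.3 Lower tail exponents around a local minimum

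Consider perturbed gradient descent on $\frac12|w|^2+f(w)$:
$$W_1\sim N(0,\sigma^2I),\qquad W_{k+1}=W_k-\eta\big(W_k+\nabla f(W_k)\big)+\sigma\sqrt{\eta(2-\eta)}\,Z_k .\tag{2}$$
Here the $Z_k$ are independent standard Gaussian vectors and $m^{-1/2}\le\eta\le1$. The lower tail exponent is $\alpha=D$. For $f=0$, the chain is stationary and isotropic.

**Corollary 3.** *Let $f=0$. If $D\ge\log m$, then*
$$1+\mathbb E\gamma(W)\asymp1+\min\{\sqrt{\log m},\ \sigma\sqrt{D\log m}\},$$
$$\sqrt n\,G_n(W)\asymp1+\min\{\sqrt{\log m},\ \sigma\log m\}.$$
*If $D\le\log m$ and $\sigma^2=1/D$, then $\sqrt n\,G_n(W)\ge c\sqrt D$.*

*The same statements hold for the data-dependent algorithm with $f=\mathcal R_n$, provided $n\ge Km/\sigma^2$. In that case we restrict to problems with constant population risk, and $G_n$ denotes the supremum of the expected accumulated gap over these problems.*

The restriction in the last part says that the population objective is the quadratic $\frac12|w|^2$, up to a constant.

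**Example (Unit total variance).** Take $\sigma^2=1/D$. The rate $\sqrt{\alpha/n}$ is attained once $m\ge e^\alpha$, so it cannot be improved uniformly in $m$. For fixed $m$, however, $\sqrt n\,G_n$ falls from order $\sqrt{\log m}$ to order $1$ as $\alpha$ grows from $\log m$ to $\log^2m$. The FT functional stays of order $\sqrt{\log m}$ throughout.

No bound that is valid path by path can detect this decrease. Suppose that $G_n(T)\le\Psi(T)$ for every deterministic set $T$. Then the chain with $f=0$ and $m=\lfloor e^{\sqrt D}\rfloor$ satisfies
$$\mathbb E\Psi(W)\ge cD^{1/4}G_n(W).\tag{3}$$
This covers the Euclidean covering number, lifetime sum and magnitude bounds of Dupuis et al. (2024) and Andreeva et al. (2024), with their information terms set to zero.

## 4 Conclusion

The FT bound can be improved by a factor of order $D^{1/4}$ and no more. For isotropic trajectories, $\Phi_D$ gives the exact order of the worst-case gap.

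These are worst-case statements, and our hard losses are not meant to resemble neural networks. Inequality (3) does not apply to bounds that use a loss-dependent metric. Two questions remain open: an exact formula for $G_n(W)$ without isotropy, and the size of the possible improvement for smooth or convex losses.

## Appendix A: Proofs

### A.1 Three lemmas

**Lemma 1.** *Write $\gamma=\gamma(T)$ and $\Gamma=\Gamma_D(T)$.*

*(a) $\Gamma\ge\frac14\min\{\gamma,\gamma^2/\sqrt D\}$.*

*(b) If $T$ has diameter $\Delta$, then $\gamma\le\min\{1,\Delta\}\sqrt{\log m}$ and $\Gamma\le\min\{\sqrt{\log m},\Delta\log m/\sqrt D\}$.*

*(c) If $T$ contains $N$ points at pairwise distances at least $d$, then $\gamma\ge\frac12\min\{1,d\}\sqrt{\log N}$ and $\Gamma\ge\frac14\min\{\sqrt{\log N},d\log N/\sqrt D\}$.*

*Proof.* (a) Given $\mu$, choose $t$ such that $g(u)=\min\{1,r_\mu(t,u)\}$ has integral at least $\gamma$. Since $g\le1$, we have $\int_{\gamma/2}^\infty g\ge\gamma/2$. On this range, the integrand of $I_\mu(t)$ is at least $\min\{1,\gamma/(2\sqrt D)\}\,g(u)$.

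(b) For uniform $\mu$, we have $r_\mu\le\Delta$, and $r_\mu(t,u)=0$ when $u^2\ge\log m$.

(c) The $N$ open balls of radius $d/2$ are disjoint, so one has mass at most $1/N$. Its center $t$ satisfies $r_\mu(t,u)\ge d/2$ for $u<\sqrt{\log N}$. Integrate over this range. ∎

**Lemma 2.** *Every finite $T$ carries a probability measure $\mu$ with $I_\mu(t)\ge\Gamma_D(T)$ for all $t\in T$.*

*Proof.* Assume that $T$ has at least two points. Let $0=d_0<\dots<d_l$ be the distances from $t$ to points of $T$, and let $v_j=\sqrt{\log(1/\mu(B_{d_j}(t)))}$. Then
$$I_\mu(t)=\sum_{j=1}^l\int_0^{v_{j-1}}\Big(\min\Big\{1,\frac{ud_j}{\sqrt D}\Big\}-\min\Big\{1,\frac{ud_{j-1}}{\sqrt D}\Big\}\Big)du .$$
Thus $\mu\mapsto I_\mu(t)$ is continuous into $[0,\infty]$, and is infinite exactly when $\mu(\{t\})=0$.

It follows that the sets $C_t=\{\mu:I_\mu(t)=\min_sI_\mu(s)\}$ are closed, and that each $\mu$ lies in $C_t$ for some $t$ in its support. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed subsets of a simplex with this property have a common point. At that point $I_\mu$ is constant on $T$, and its value is at least $\Gamma_D(T)$. ∎

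**Lemma 3.** *Let $\xi$ be $n^{-1/2}$ times a sum of $n$ independent uniform signs. For every integer $1\le q\le n$, we have $\mathbb P(\xi\ge\sqrt q/3)\ge e^{-3q}$.*

*Proof.* Split the signs into $q$ blocks, each of size at least $n/(2q)$. By Paley–Zygmund and symmetry, a block of size $s$ has sum at least $\sqrt s/2$ with probability at least $3/32>e^{-3}$. If all blocks do, then $\xi\ge\sqrt{q/8}$. ∎

### A.2 Proof of Theorem 1

We construct a random problem whose law depends only on $D$, and whose population risk is always identically $1/2$. We show that, for every fixed $T$,
$$\mathbb P\Big(\max_{t\in T}|F(t)|\ge c\,\Phi_D(T)\Big)\ge c,\tag{4}$$
where the probability is over the problem and the sample. Integrating over the law of $W$ and then fixing a suitable realization of the problem proves the theorem.

A data point is a sequence $x=(x_0,x_1,\dots)$ of independent uniform signs. It can be encoded by one uniform variable on $[0,1]$.

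**Step 1: the radial term.** Let $\varphi(\cdot,x)$ interpolate linearly between the values $\varphi(j,x)=x_j$, and set $\ell(w,x)=\frac12+\frac12\varphi(|w|,x)$. This loss is $1$-Lipschitz. If $\lfloor|t|\rfloor=j$, then $2F(t)$ is a convex combination of the normalized sample sums of coordinates $j$ and $j+1$.

At least half of the $M=M(T)$ values of $j$ have the same parity, and these use disjoint pairs of coordinates. Take $q=\max\{1,\lfloor\frac16\log(M/2)\rfloor\}\le n$. By Lemma 3, each pair independently gives $F(t)\ge\sqrt q/6$ with probability at least $e^{-6q}$. Hence
$$\mathbb P\Big(\max_TF\ge c\sqrt{1+\log M}\Big)\ge e^{-6}.\tag{5}$$

**Step 2: a loss built from random balls.** A *type* is a pair of integers $(k,i)$ with $k\ge1$ and $0\le i\le2k$. Its parameters are
$$q=4^k,\qquad h=2^{-i}\ \text{(height)},\qquad R=hD/q\ \text{(radius)}.$$
Independently for each type, place balls of radius $R$ with centers given by a homogeneous Poisson process on $\mathbb R^D$. Choose its intensity $\lambda$ so that $\lambda\operatorname{vol}(B_{R+h})=e^{-q}$. Then
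$$\lambda\operatorname{vol}(B_R)=e^{-q}(1+q/D)^{-D}\ge e^{-2q}.\tag{6}$$
Enumerate all the balls by $b=1,2,\dots$, with centers $z_b$, radii $R_b$ and heights $h_b$.

Call $w$ *clean* if no $b$ satisfies $R_b<|w-z_b|<R_b+h_b$, and $w$ lies in at most one ball of each height. For clean $w$, define
$$\psi(w,x)=\sum_bx_bh_b\mathbf 1\{|w-z_b|\le R_b\}\in[-2,2].$$
Suppose that two clean points $w,w'$ lie in different collections of balls. Let $h$ be the largest height of a ball containing exactly one of them. Cleanness gives $|w-w'|\ge h$, while
$$|\psi(w,x)-\psi(w',x)|\le2(h+h/2+\cdots)=4h.$$
So $\psi(\cdot,x)$ is $4$-Lipschitz on the clean set. Extend it to $\mathbb R^D$ by $\inf_{w'\text{ clean}}\{\psi(w',x)+4|w-w'|\}$, and truncate to $[-2,2]$. The extension is upper semicontinuous in $x$, hence measurable. Set
$$\ell(w,x)=\tfrac12+\tfrac14x_0\,\psi(w,x).$$
This loss takes values in $[0,1]$, is $1$-Lipschitz, and has $\mathcal R\equiv\frac12$. At a clean point,
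$$F(w)=\frac14\sum_{b:\,|w-z_b|\le R_b}h_b\xi_b,\qquad \xi_b=\frac1{\sqrt n}\sum_{j=1}^nX_{j,0}X_{j,b}.\tag{7}$$
We use only these values, which are jointly measurable in the balls and the sample.

The $\xi_b$ are iid copies of the variable in Lemma 3, independent of the balls. Therefore the triples (type, center, $\xi_b$) form a Poisson process $\mathcal N$. Denote its intensity measure by $\nu$.

**Step 3: a target pattern for each point.** Fix $T$ and take $\mu$ from Lemma 2. The set $T'=\{t:\mu(\{t\})\ge1/(2m)\}$ has mass at least $\frac12$. For $t\in T'$ and $k\ge1$, put
$$r_k(t)=r_\mu(t,3\cdot2^k),\qquad\beta_k(t)=\min\Big\{1,\frac{2^kr_k(t)}{7\sqrt D}\Big\}.$$
Splitting the integral at the points $3\cdot2^k$ gives $I_\mu(t)\le6+126\sum_k2^k\beta_k(t)$.

Call $k$ *active* if $\beta_k(t)\ge4^{-k}$. The inactive levels contribute at most $1$ to the last sum. For active $k$, let $h_k(t)$ be the largest power of two not exceeding $\beta_k(t)$. It lies in $[4^{-k},1]$, so it is an available height at level $k$. Also $r_k(t)>0$, which forces $9\cdot4^k<\log(2m)$ and hence $4^k\le n$.

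Among the active levels with the same height, keep only the largest. Let $S(t)$ be the set of levels kept. Rounding the heights loses at most a factor $2$, and so does this selection. Therefore
$$\Gamma_D(T)\le I_\mu(t)\le132+504\sum_{k\in S(t)}2^kh_k(t).\tag{8}$$

For $k\in S(t)$, let $A_k(t)$ be the set of triples of level $k$ and height $h_k(t)$ whose ball contains $t$ and whose mark satisfies $\xi\ge2^k/3$. By (6) and Lemma 3,
$$\nu(A_k(t))\ge e^{-5\cdot4^k}.\tag{9}$$
Let $Q(t)$ be the set of triples, of any type, with $|z-t|<R+h$. Then $\nu(Q(t))=\sum_{k\ge1}(2k+1)e^{-4^k}\le1$.

Let $E_t$ be the event that $\mathcal N$ has exactly one point in each $A_k(t)$, $k\in S(t)$, and no other point in $Q(t)$. On $E_t$, the point $t$ is clean, and (7) and (8) give
$$F(t)\ge\frac1{12}\sum_{k\in S(t)}2^kh_k(t)\ge\frac{\Gamma_D(T)-132}{6048}.\tag{10}$$

**Step 4: some target pattern occurs.** Define
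$$\Lambda=\sum_{t\in T'}\mu(\{t\})\frac{\mathbf 1_{E_t}}{\prod_{k\in S(t)}\nu(A_k(t))}.$$
Since $\mathbb P(E_t)=e^{-\nu(Q(t))}\prod_k\nu(A_k(t))$, we have $\mathbb E\Lambda\ge1/(2e)$.

For the second moment, use $\mathbf 1_{E_t}\le\prod_k\mathcal N(A_k(t))$. Different levels are independent, and $\mathbb E[\mathcal N(A)\mathcal N(A')]=\nu(A)\nu(A')+\nu(A\cap A')$. Hence
$$\mathbb E\Lambda^2\le\sum_{t,s\in T'}\mu(\{t\})\mu(\{s\})\prod_{k\in S(t)\cap S(s)}(1+\omega_k),\qquad\omega_k=\frac{\nu(A_k(t)\cap A_k(s))}{\nu(A_k(t))\,\nu(A_k(s))}.$$
Write $q=4^k$. By (9), we always have $1+\omega_k\le1+e^{5q}\le e^{6q}$.

We claim that $\omega_k\le e^{-q}$ whenever $d:=|t-s|\ge r_k(t)$. If the two heights differ, then $\omega_k=0$. Otherwise, let $h$ be the common height, so that $d\ge7h\sqrt{D/q}$. The set $B_R(t)\cap B_R(s)$ lies in a ball of radius $(R^2-d^2/4)_+^{1/2}$. Since $R=hD/q$,
$$\frac{\nu(A_k(t)\cap A_k(s))}{\nu(A_k(t))}\le\exp\Big(-\frac{Dd^2}{8R^2}\Big)\le e^{-49q/8}\le e^{-6q}.$$
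Together with (9), this proves the claim.

Let $k^*$ be the largest $k\in S(t)$ with $|t-s|<r_k(t)$. If there is none, the product is at most $\prod_{k\ge1}(1+e^{-4^k})\le2$. Otherwise, it is at most
$$2\exp\Big(6\sum_{k\le k^*}4^k\Big)\le2\exp(8\cdot4^{k^*}).$$
By minimality of $r_k(t)$, we have $\mu\{s:|t-s|<r_k(t)\}\le e^{-9\cdot4^k}$. Summing first over $s$ gives
$$\mathbb E\Lambda^2\le2+2\sum_{k\ge1}e^{-4^k}\le3 .$$
By Cauchy–Schwarz, $\mathbb P(\Lambda>0)\ge1/(12e^2)$. On this event, (10) holds for some $t\in T$.

Finally, choose between the losses of Steps 1 and 2 with a fair coin. If $\Gamma_D(T)\le\max\{264,\sqrt{1+\log M}\}$, then (4) follows from (5). Otherwise it follows from (10). ∎

### A.3 Proof of Theorem 2

Let $U$ be a Haar orthogonal matrix, independent of $X$.

**Lemma 4.** *For $p\ge2$ and $s,t\in\mathbb R^D$, with $\theta_p=\min\{1,\sqrt{p/D}\}$,*
$$\|F(Ut)-F(Us)\|_p\le K\sqrt p\,\min\big\{1,\ \big||t|-|s|\big|+\theta_p|t-s|\big\}.$$

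*Proof.* Let $\Delta_j=\ell(Ut,X_j)-\ell(Us,X_j)$. Symmetrize conditionally on $U$, and apply the inequalities of Khintchine and Minkowski. This bounds the left side by
$$2\sqrt p\,\Big\|\Big(\frac1n\sum_j\Delta_j^2\Big)^{1/2}\Big\|_p\le2\sqrt p\,\|\Delta_1\|_p .$$
It remains to bound $\|g(Ut)-g(Us)\|_p$ for a fixed $1$-Lipschitz function $g:\mathbb R^D\to[0,1]$. The trivial bound $\min\{1,|t-s|\}$ suffices when $p\ge D$ or one of the points is $0$. So assume $D>p$ and $0<|s|\le|t|$. By mollification, we may also assume that $g$ is smooth.

Replacing $t$ by $t'=|s|t/|t|$ costs at most $|t|-|s|$, and $|t'-s|\le|t-s|$. Join $s$ to $t'$ by a unit-speed great-circle arc $\zeta$ of length at most $\frac\pi2|t-s|$. Given $U\zeta(\tau)$, the vector $U\zeta'(\tau)$ is uniform on the unit sphere of a $(D-1)$-dimensional subspace. Hence
$$\|\langle\nabla g(U\zeta(\tau)),U\zeta'(\tau)\rangle\|_p\le K\sqrt{p/D}.$$
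Integrate over $\tau$. ∎

*Proof of Theorem 2.* Fix $T$ and $v\ge0$, and choose $\mu$ with $\max_tI_\mu(t)\le\Gamma_D(T)+1$. Write $M=M(T)$. In this proof, put
$$u_0^2=1+\log M+v^2,\qquad u_k=2^ku_0,\qquad r_k(t)=r_\mu(t,u_k).$$

For each $k\ge0$, scan $T$ in increasing order of $r_k(t)$. Keep $t$ if $B_{r_k(t)}(t)$ is disjoint from the balls already kept. At most $e^{u_k^2}$ points are kept, and every $t$ has a kept point $\pi_k(t)$ within distance $2r_k(t)$.

Let $a_k(t)$ be the point of norm $4^{-k}\lfloor4^k|t|\rfloor$ on the ray through $\pi_k(t)$, using a fixed ray if $\pi_k(t)=0$. Then
$$|a_k(t)-t|\le4^{-k}+4r_k(t)\longrightarrow0.$$
The map $a_k$ takes at most $M4^ke^{u_k^2}\le e^{2u_k^2}$ values. So there are at most $e^{10u_k^2}$ pairs $(a_k(t),a_{k+1}(t))$, and the norms in each pair differ by at most $4^{-k}$.

Apply Lemma 4 with $p=11u_k^2$, together with the bound $\mathbb P(|Y|>e\|Y\|_p)\le e^{-p}$. Outside an event of probability $e^{-u_k^2}$, all $t\in T$ satisfy
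$$|F(Ua_{k+1}(t))-F(Ua_k(t))|\le Ku_k\Big(4^{-k}+\min\Big\{1,\frac{u_kr_k(t)}{\sqrt D}\Big\}\Big).$$
By monotonicity of $r_\mu$,
$$u_k\min\Big\{1,\frac{u_kr_k(t)}{\sqrt D}\Big\}\le4\int_{u_k/2}^{u_k}\min\Big\{1,\frac{u\,r_\mu(t,u)}{\sqrt D}\Big\}du .$$
The increments therefore sum to at most $K(u_0+I_\mu(t))$. By Hoeffding's inequality, $\max_t|F(Ua_0(t))|\le2u_0$ outside an event of probability $2e^{-6u_0^2}$. All the exceptional probabilities sum to at most $2e^{-u_0^2}\le e^{-v^2}$. Thus, for a universal $K_0$,
$$\mathbb P\Big(\max_{t\in T}|F(Ut)|>K_0(\Phi_D(T)+v)\Big)\le e^{-v^2}.$$

Let $Y=(K_0^{-1}\max_W|F|-\Phi_D(W))_+$. Both $\Pi$ and $\Phi_D$ are rotation invariant, so under $\mathbb P_X\otimes\Pi$ the event $\{Y>v\}$ has probability at most $e^{-v^2}$. Under the true law, it has probability at most $e^{J_\infty-v^2}$. This is the first claim.

Under $\mathbb P_X\otimes\Pi$ we also have $\mathbb Ee^{Y^2/2}\le2$. The Donsker–Varadhan inequality then gives $\mathbb EY^2\le2(J_1+\log2)$ under the true law. Since $\Phi_D\ge1$, the second claim follows. ∎

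### A.4 Proof of Corollary 3

**Lower bounds for $f=0$.** Let $\kappa=\min\{D,\log m\}$. We may assume $\kappa\ge42$, since otherwise the lower bounds follow from $\Phi_D\ge1$. Select $N=\lceil e^{\kappa/10}\rceil$ times spaced $\lceil1/\eta\rceil\le2\sqrt m$ apart. These fit in $\{1,\dots,m\}$.

The difference of two selected iterates is $N(0,\tau^2I)$, with $\tau^2\ge2(1-e^{-1})\sigma^2\ge\sigma^2$. We have $\mathbb P(\chi_D^2\le D/4)\le e^{-D/4}$ and $N^2e^{-D/4}\le\frac12$. So with probability at least $\frac12$, the selected iterates are at pairwise distances at least $\sigma\sqrt D/2$. On this event, Lemma 1(c) gives
$$\gamma(W)\ge c\min\{\sqrt\kappa,\sigma\sqrt{D\kappa}\},\qquad\Gamma_D(W)\ge c\min\{\sqrt\kappa,\sigma\kappa\}.\tag{11}$$
Together with Theorem 1, this proves all the lower bounds.

**Upper bounds for $f=0$.** Let $V=\max_k\big||W_k|/\sigma-\mathbb E|Z_1|\big|$. By Gaussian concentration, each term in the maximum has tail at most $2e^{-y^2/2}$. Hence $\mathbb Ee^{V^2/4}\le3m$, and $\mathbb EV\le K\sqrt{\log m}$. Moreover,
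$$\operatorname{diam}W\le2\sigma(\sqrt D+V),\qquad M(W)\le\min\{m,2+2\sigma V\}.$$
For $D\ge\log m$, the upper bounds now follow from Lemma 1(b) and Theorem 2.

**The case $f=\mathcal R_n$.** Let $\Pi$ be the law of the chain with $f=0$. The iterates have densities, so the gradients exist almost surely by Rademacher's theorem. Since $\mathcal R$ is constant, $\nabla\mathcal R_n=n^{-1/2}\nabla F$. The chain rule for relative entropy, with $\eta/(2-\eta)\le1$, gives
$$J_1\le\frac1{2n\sigma^2}\sum_{k<m}\mathbb E|\nabla F(W_k)|^2<\infty .$$

Under $\mathbb P_X\otimes\Pi$, and given $W_k$, the vector $\sqrt n\,\nabla F(W_k)$ is a sum of $n$ independent centered vectors of norm at most $1$. Such a sum has norm above $y\sqrt n$ with probability at most $2e^{-y^2/2}$ (Pinelis, 1994, Theorem 3.5). So $\mathbb E\exp(|\nabla F(W_k)|^2/4)\le3$ under this law. By Donsker–Varadhan,
$$J_1\le\frac{2m}{n\sigma^2}(J_1+\log3).$$
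Thus $J_1$ is below any prescribed universal constant when $n\ge Km/\sigma^2$ and $K$ is large enough.

Donsker–Varadhan also gives $\mathbb EV^2\le4(J_1+\log3m)$ under the true law, so the upper bounds follow as before.

For the lower bounds, combine (4) and (11). They provide a fixed problem with constant population risk for which
$$\max_W|F|\ge c(1+\min\{\sqrt\kappa,\sigma\kappa\})$$
with $(\mathbb P_X\otimes\Pi)$-probability at least a universal constant. By Pinsker's inequality, this event retains constant probability under the true law when $J_1$ is small. The same holds for the event (11), for every problem under consideration. ∎

### A.5 Proof of Corollary 1 and of (3)

The first inequality follows from Theorem 1 and Lemma 1(a). Lemma 1 also gives
$$\gamma\le\max\{4\Gamma_D,\ 2D^{1/4}\sqrt{\Gamma_D}\}\le4D^{1/4}\Phi_D,\qquad\gamma\le\sqrt{\log m}\,\Phi_D .$$
By Theorem 1, the supremum is therefore at most $K\min\{D^{1/4},\sqrt{\log m}\}$.

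For the reverse inequality, run (2) with $f=0$ and $\sigma^2=1/D$ for $m'=\min\{m,\lfloor e^{\sqrt D}\rfloor\}$ iterates. Corollary 3 gives $\sqrt n\,G_n\asymp1$ and $1+\mathbb E\gamma\asymp\sqrt{\log m'}$, as required.

For (3), suppose that $T$ contains points $t_1,\dots,t_N$ at pairwise distances at least $\frac12$. The assignment $\ell(t_j,x)=\frac12+\frac14x_j$ extends to a $1$-Lipschitz loss with values in $[0,1]$. Lemma 3, used as in Step 1 of A.2, gives $G_n(T)\ge c\sqrt{(1+\log N)/n}$. By A.4, with probability at least $\frac12$ the trajectory contains such points with $1+\log N\ge c\sqrt D$. Hence $\mathbb E\Psi(W)\ge cD^{1/4}/\sqrt n$, whereas $G_n(W)\le K/\sqrt n$. ∎

### A.6 Proof of Corollary 2

We use the following theorem of Kleitman (1970). If $N$ vectors all have norm greater than $d$, then their sum with independent uniform signs lies in any given closed ball of radius $d$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.

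**Lemma 5.** *Let $Y_1,Y_2,\dots$ be iid in $\mathbb R^D$ with $|Y_1|>r$ almost surely, and let $a\ge1$. With probability at least $\frac34$, the partial sums $S_0,\dots,S_v$ contain at least $cv^{1/8}/a$ points at pairwise distances at least $ar$.*

*Proof.* Assume $v\ge1$, rescale to $r=1$, and let $\delta=\mathbb P(|Y_1-Y_2|>\frac12)$.

Suppose first that $\delta\le v^{-1/2}$. By Fubini's theorem, some $y$ with $|y|>1$ satisfies $\mathbb P(|Y_1-y|>\frac12)\le\delta$. With probability at least $\frac34$, each of the first $\lfloor\sqrt v/4\rfloor$ steps then advances by at least $\frac12$ in the direction of $y$. Taking every $\lceil2a\rceil$-th sum gives at least $\sqrt v/(12a)$ suitable points.

Now suppose that $\delta>v^{-1/2}$. Let $\tilde Y_i=Y_i-Y_i'$, where the $Y_i'$ are independent copies. Group these into blocks of length $b=\lceil65a^2/\delta\rceil\le66a^2\sqrt v$. A binomial median is at least the integer part of the mean. So with probability at least $\frac12$, a block has at least $64a^2$ terms of norm above $\frac12$.

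Insert independent signs $\varepsilon_i$, which does not change the law of the $\tilde Y_i$. Since $\mathbb E|\sum\varepsilon_iy_i|^4\le3(\sum|y_i|^2)^2$, Paley–Zygmund shows that a block sum has norm above $2a$ with probability at least $\frac12\cdot\frac3{16}$. Let $N_j$ count such blocks among the first $\lfloor j/b\rfloor$. This variable is binomial, so $\mathbb E(1+N_j)^{-1}\le11b/j$.

Condition on the block sums up to sign and on the leftover terms. Kleitman's theorem gives
$$\mathbb P(|S_j|\le a)^2\le\mathbb P\Big(\Big|\sum_{i\le j}\tilde Y_i\Big|\le2a\Big)\le\mathbb E(1+N_j)^{-1/2}\le\sqrt{11b/j}.$$
Let $P$ count the pairs $(i,i')\in\{1,\dots,v\}^2$ with $|S_i-S_{i'}|\le a$. Then $\mathbb EP\le Kv^{7/4}b^{1/4}$, and $P\le4\mathbb EP$ with probability at least $\frac34$. On this event, Turán's theorem provides at least $v^2/P\ge c(v/b)^{1/4}\ge cv^{1/8}/a$ sums at pairwise distances above $a$. ∎

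**The general inequality.** We may assume that the increments are not almost surely zero. Extend the walk to infinite time and fix $r\in(0,1]$. Let $\tau_0=1$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which the walk leaves $B_r(W_{\tau_j})$. These times are finite. The displacements $Y_j=W_{\tau_j}-W_{\tau_{j-1}}$ are iid with norm above $r$, and the durations are also iid.

Put $L=\max\{j:\tau_j\le m\}$. The $r$-covering number of $W$ satisfies $N_r(W)\le1+L$. Let $v$ be the largest integer with $\mathbb P(L\ge v)\ge\frac12$. Independence of the durations gives $\mathbb P(L\ge j(v+1))\le2^{-j}$, so $\mathbb EN_r(W)\le2(v+1)$.

Apply Lemma 5 with $a=\sqrt D/r$. With probability at least $\frac14$, its conclusion holds and $L\ge v$. In that case, $W$ contains at least $N=\max\{1,cv^{1/8}r/\sqrt D\}$ points at pairwise distances at least $\sqrt D$. Lemma 1(c) gives $\sqrt{\log N}\le1+16\,\mathbb E\Gamma_D(W)$. Consequently,
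$$\sqrt{\log\mathbb EN_r(W)}\le K\Big(\mathbb E\Gamma_D(W)+\sqrt{\log(2D/r)}\Big).$$
Dudley's bound states that $\gamma(W)\le K+K\int_0^1\sqrt{\log N_r(W)}\,dr$ (see Hodgkinson et al., 2022, Lemma 2). Take expectations, and apply Jensen's inequality and Theorem 1.

**Sharpness.** Let $m=D$ and $Z_k\sim N(0,I/D)$. Let $W_1=D\vartheta$, with $\vartheta$ uniform on the unit sphere. This walk is isotropic. With probability at least $1-D^2e^{-D/4}$, its points are at pairwise distances at least $\frac12$. Lemma 1(b,c) gives $1+\mathbb E\gamma(W)\asymp\sqrt{\log2D}$.

Let $H=\max_{j\ne k}|W_j-W_k|/\sqrt{|j-k|}$. Gaussian concentration gives $\mathbb EH\le1+\sqrt{4\log D/D}\le3$. For the occupation measure $\mu=D^{-1}\sum_k\delta_{W_k}$, we have $r_\mu(W_k,u)\le H\sqrt D\,e^{-u^2/2}$. Hence
$$\Gamma_D(W)\le H\int_0^\infty ue^{-u^2/2}\,du=H.$$
Finally, with $S_k=W_k-W_1$,
$$0\le|W_k|-D-\langle\vartheta,S_k\rangle\le|S_k|^2/(2D).$$
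Doob's inequality gives $\mathbb E\max_k\langle\vartheta,S_k\rangle^2\le4$ and $\mathbb E\max_k|S_k|^2\le4D$. Therefore $\mathbb EM(W)\le K$, and so $\mathbb E\Phi_D(W)\asymp1$. Theorems 1 and 2 complete the proof. ∎
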